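# HOW MANY APPROXIMATELY FAITHFUL CIRCUITS ACTIVATION PATCHING ADMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Activation patching accepts a circuit whose error is at most a tolerance $\varepsilon$, but the sharp bound $\binom{n-1}{k}$ on the number of minimum circuits in an additive $n$-component model assumes $\varepsilon=0$. We extend this extremal characterization to every tolerance. Suppose that all circuits with fewer than $k$ components have error above $\lambda\varepsilon$, and let $q=n-k$ and $\ell=\lfloor n/q\rfloor$. If $\lambda<1+1/q$, all $\binom nk$ circuits of size $k$ can be minimum. For $k<n/2$, the exact maximum is $\binom{n-1}{k}$ as soon as $\lambda\ge1+K/q$, where $K$ is an absolute constant. For $k\ge n/2$, it is $\ell\binom{n-\ell}{q-1}$ when $1+K/q\le\lambda<2$, and it drops to $\binom{n-1}{k}$ exactly at $\lambda=2$. Patched ReLU models attain these values. The main step extends the zero-sum theorems of Móricz–Nagy and Huang to approximately vanishing sums in any normed space, with no loss in the count.

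## 1 INTRODUCTION

Circuit discovery looks for a small set of components that reproduces a model's behavior under interventions (Conmy et al., 2023; Hadad et al., 2026). Several sets may pass the same test, and their number measures how much the evidence leaves undetermined.

Anonymous (2026, Theorems 10 and 11) found the worst case for exact faithfulness. An additive model with $n$ components and minimum faithful cardinality $1\le k<n$ has at most $\binom{n-1}{k}$ minimum circuits, and a ReLU model attains this number. In practice, however, circuits match the model only up to a tolerance $\varepsilon>0$, and the bound fails at every such tolerance. If each component contributes the constant $\varepsilon/(n-k)$, all $\binom nk$ circuits of size $k$ are minimum.

In this example, circuits of size $k-1$ miss the tolerance only narrowly. We say that a model has *gap* $\lambda\ge1$ if every circuit with fewer than $k$ components has error greater than $\lambda\varepsilon$. We ask how the maximum number $M(n,k,\lambda)$ of minimum circuits depends on the gap.

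Let

$$q=n-k,\qquad \ell=\lfloor n/q\rfloor,\qquad H(n,q)=\ell\binom{n-\ell}{q-1}.$$

Our main result, Theorem 6, gives an absolute constant $K$ such that

$$M(n,k,\lambda)=\begin{cases}\binom nk, & \lambda<1+1/q,\\[2pt] \binom{n-1}{k}, & k<n/2\ \text{ and }\ \lambda\ge1+K/q,\\[2pt] H(n,q), & k\ge n/2\ \text{ and }\ 1+K/q\le\lambda<2,\\[2pt] \binom{n-1}{k}, & k\ge n/2\ \text{ and }\ \lambda\ge2.\end{cases}$$

Exact faithfulness is the limiting case $\lambda\to\infty$. For circuits that keep fewer than half of the components, a relative gap of order $1/n$ already restores the exact bound, and this order is optimal. At $k=n/2$, the required gap jumps to exactly $2$.

The upper bounds below $\lambda=2$ come from a pruning statement. For large $q$, if more than $H(n,q)$ circuits of size $k$ have error at most $\varepsilon$, then one of them can lose a component and still have error at most $(1+K/q)\varepsilon$. No assumption is made on the magnitude or dimension of the component responses.

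## 2 Related work

Méloux et al. (2025) exhibit multiple circuits by enumeration in small networks, and Hadad et al. (2026) certify faithfulness and minimality of individual candidates. The closest work is Anonymous (2026). We use that paper's model, its passage from circuits to omitted sets, its extremal signatures, and its additive-surrogate estimate. It proves that its constructions survive small perturbations, while its universal upper bound concerns exact faithfulness. Our case $k\ge n/2$, $\lambda\ge2$ is its Erdős–Ko–Rado argument combined with the triangle inequality. Its argument for $k<n/2$ uses a rational projection that does not preserve approximate cancellation.

Móricz & Nagy (2026) asked how many $q$-subsets of $n$ nonzero numbers can sum to zero. They settled several cases, including $q\ge n/2$, and constructed an example with $H(n,q)$ such subsets. Huang (2026) proved that this example is always optimal. We use Huang's binomial inequality and adapt the chain argument of that paper, which follows Lubell (1966). Chains control approximate sums only across a gap in the values of the summands. The new part of our proof treats summands that may be much smaller than the tolerance.

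Counting subset sums in a ball is the Littlewood–Offord problem (Erdős, 1945; Kleitman, 1970), whose classical bounds require each summand to be large relative to the ball. Our tail estimate is an analogue, for sampling without replacement, of the inequality of Hoffmann-Jørgensen (1974). We derive it from the normal approximation of Höglund (1978) and a standard spectral bound for nested subsets.

## 3 FAITHFULNESS ERRORS AND GAPS

We fix the model and then translate circuit errors into norms of subset sums.

There are $m$ patching sites and an order bound $0\le r<m$. The admitted patches form the set $\mathcal Z_r=\{z\in[0,1]^m:\|z\|_0\le r\}$. An additive model consists of bounded responses $f_1,\dots,f_n:[0,1]^m\to\mathbb R$. A circuit $C\subseteq[n]$ has response $F_C=\sum_{j\in C}f_j$ and error

$$e_r(C)=\sup_{z\in\mathcal Z_r}|F_C(z)-F_{[n]}(z)|.$$

It is $(r,\varepsilon)$-faithful if $e_r(C)\le\varepsilon$.

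**Definition 1.** *Fix $1\le k<n$, $\varepsilon>0$, and $\lambda\ge1$. A model has gap $\lambda$ if $e_r(C)>\lambda\varepsilon$ whenever $|C|<k$. Let $M(n,k,\lambda)$ be the largest number of $(r,\varepsilon)$-faithful circuits of size $k$ in an additive model with gap $\lambda$.*

Every counted circuit has minimum cardinality among the $(r,\varepsilon)$-faithful circuits. By scaling, $M$ does not depend on $\varepsilon$.

Let $v_j$ be the restriction of $f_j/\varepsilon$ to $\mathcal Z_r$, with the supremum norm. We call it the *signature* of component $j$. For any indexed vectors or numbers, we write $v(Z)=\sum_{j\in Z}v_j$. Then

$$e_r(C)=\varepsilon\,\|v([n]\setminus C)\|.$$

Thus we count the $q$-sets $Z$ with $\|v(Z)\|\le1$, subject to $\|v(T)\|>\lambda$ for all $|T|>q$.

We abbreviate $Z\cup\{j\}$ and $Z\setminus\{j\}$ by $Z+j$ and $Z-j$. The *density* of a family of $s$-sets is its proportion among all $s$-subsets of the ground set. Every constant implicit in $O(\cdot)$ is absolute.

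## 4 SUMS OVER RANDOM SUBSETS

Two estimates govern signatures that lie close to one another. In both, $u_1,\dots,u_N$ belong to a real normed space and satisfy

$$\sum_j u_j=0\quad\text{and}\quad\|u_j\|\le D,\qquad\text{where } D\ge1.$$

**Lemma 2.** *There is an absolute constant $c\ge1$ with the following property. Let $W$ be a uniform $s$-subset of $[N]$. If $\Pr(\|u(W)-x\|>D)\le\delta\le9/10$ for some vector $x$, then $\|x\|\le cD$ and*

$$\Pr(\|u(W)\|>tD)\le c\delta/t^2\qquad(t\ge c).$$

*Proof sketch.* If $u(W)$ is large, so is the sum over most subsamples of relative size about $1/t$. Such a subsample forces most of its completions out of the ball around $x$. Each of these two implications gains a factor $O(1/t)$ in probability. □

The tail is proportional to $\delta$. This is what later gives exact counts instead of asymptotic ones.

**Lemma 3.** *Let $1\le s<N$, and let $\mathcal G$ be a family of $s$-subsets of $[N]$ with density $1-\delta\ge1/10$. Suppose that $\|y+u(W)\|\le1$ for all $W\in\mathcal G$. Then $\|y\|=O(D)$, and some $W\in\mathcal G$ and $j\notin W$ satisfy*

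$$\|y+u(W+j)\|\le1+O(D)\left(\frac1s+\frac{\delta}{N-s}\right).$$

*Proof sketch.* Add a random element to $W$. Convexity bounds the resulting change of norm from above on average over all $W$, and from below for each $W$. Subtracting the contribution of the sets outside $\mathcal G$ bounds the average change on $\mathcal G$. □

## 5 CIRCUIT MULTIPLICITY

We first construct the extremal models and then prove the matching upper bounds. Let $\operatorname{ex}(n,q)$ be the largest size of a family of $q$-subsets of $[n]$ that does not contain all $q$-subsets of any $(q+1)$-set. This is the Turán number of the complete $q$-uniform hypergraph on $q+1$ vertices.

**Theorem 4.** *Let $0\le r<m$, $1\le k<n$, $\varepsilon>0$, and $\lambda\ge1$. There are patched one-hidden-layer ReLU models with gap $\lambda$ in which the number of $(r,\varepsilon)$-faithful circuits of size $k$ is:*

*(i) $\binom nk$, if $\lambda<1+1/q$;*

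*(ii) $\operatorname{ex}(n,q)$, if $q\ge2$, $r\ge1$, and $\lambda<1+1/(q-1)$;*

*(iii) $H(n,q)$, if $\lambda<2$;*

*(iv) $\binom{n-1}{k}$, for every $\lambda$.*

*In each model, one binary patch of order $r+1$ separates any two distinct circuits by more than $1+\varepsilon$. In particular, only $[n]$ is $(r+1,\varepsilon)$-faithful.*

*Proof sketch.* Equal signatures give (i), and one coordinate for each missing hyperedge gives (ii). For (iii), we scale the Móricz–Nagy example and add $1/q$ to every signature, so that its larger zero-sum sets acquire norm at least $2$. Part (iv) rescales the example of Anonymous (2026). □

The next theorem is the main technical result.

**Theorem 5.** *There is an absolute constant $K\ge200$ with the following property. Let $1\le q<n$, and assume $n<2q$ or $q\ge200$. Let $v_1,\dots,v_n$ lie in a real normed space, and let $\mathcal F$ be a family of $q$-sets with $\|v(Z)\|\le1$ for all $Z\in\mathcal F$. If $|\mathcal F|>H(n,q)$, then some $Z\in\mathcal F$ and $j\notin Z$ satisfy*

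$$\|v(Z+j)\|\le1+K/q.$$

*Proof sketch.* After elements of low degree are deleted, at most nine balls of radius $2$ cover the signatures. A chain argument then places all but $O(n/q)$ of them in a set of bounded diameter. Lemma 3 applies to this set, with an additional error equal to the norm of its mean. If the mean were much larger than $1/q$, Lemma 2 and a second chain argument would give $|\mathcal F|\le H(n,q)$. □

For nonzero numbers, scaling Theorem 5 recovers Huang's bound on exact zero sums in the stated range. For circuits, it gives the following characterization.

**Theorem 6.** *Let $0\le r<m$, $1\le k<n$, $q=n-k$, and $\lambda\ge1$.*

*(i) If $\lambda<1+1/q$, then $M(n,k,\lambda)=\binom nk$.*

*(ii) If $q\ge2$, $r\ge1$, and $1+1/q\le\lambda<1+1/(q-1)$, then $M(n,k,\lambda)=\operatorname{ex}(n,q)$.*

*(iii) If $k<n/2$ and $\lambda\ge1+K/q$, then $M(n,k,\lambda)=\binom{n-1}{k}$.*

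*(iv) If $k\ge n/2$ and $1+K/q\le\lambda<2$, then $M(n,k,\lambda)=H(n,q)$.*

*(v) If $k\ge n/2$ and $\lambda\ge2$, then $M(n,k,\lambda)=\binom{n-1}{k}$.*

*The upper bounds hold for every intervention domain and every norm on the responses.*

*Proof sketch.* Theorem 4 supplies the lower bounds. Theorem 5 gives the upper bounds in (iii) and (iv). The triangle inequality excludes a complete hypergraph on $q+1$ vertices in (ii) and two disjoint omitted sets in (v). □

**Corollary 7.** *Let $\lambda^*(n,k)$ be the infimum of the gaps for which $M(n,k,\lambda)\le\binom{n-1}{k}$. Then $\lambda^*(n,k)=2$ for $k\ge n/2$, and*

$$1+\frac1{n-k}\le\lambda^*(n,k)\le1+\frac K{n-k}\qquad\text{for }k<n/2.$$

If $k$ is the minimum size of an exactly faithful circuit, the finitely many smaller circuits all have positive error. Any prescribed gap then holds for small enough $\varepsilon$. Hence Theorem 6 contains Theorem 11 of Anonymous (2026).

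## 6 Approximate additivity

Positive tolerance lets the upper bounds pass to nonadditive models. Consider an arbitrary masked response that is within $\eta$ of an additive model, uniformly over all masks and all patches in $\mathcal Z_r$. The error of a circuit is again its uniform distance from the full response.

**Corollary 8.** *Let $\varepsilon>0$ and $\lambda\ge1$. If every circuit with fewer than $k$ components has error greater than $\lambda(\varepsilon+2\eta)+2\eta$, then at most $M(n,k,\lambda)$ circuits of size $k$ have error at most $\varepsilon$.*

*Proof.* Actual and additive errors differ by at most $2\eta$, as in Anonymous (2026, Theorem 19). At tolerance $\varepsilon+2\eta$, the additive model therefore has gap $\lambda$, and every counted circuit is faithful for it. □

## 7 Discussion and Conclusion

At positive tolerance, minimum cardinality alone does not restrict the number of circuits. The restriction comes from how far smaller circuits miss the tolerance. When $k<n/2$, a gap of $1+O(1/n)$ gives the same worst case as exact faithfulness. When $k\ge n/2$, every gap below $2$ allows at least $2/9$ of all $k$-subsets to be minimum circuits, by equation 5.

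Our results have three limitations. The constant $K$ produced by the proof is large. We do not determine $M$ in general within the window $1+1/(q-1)\le\lambda<1+K/q$, which borders the range where $M$ is a hypergraph Turán number; for $r=0$, the window starts at $1+1/q$. Finally, our models need only $r+1$ patching sites, but their weights grow with $n$.

## REPRODUCIBILITY STATEMENT

Every proof sketch is completed in the appendix. The three imported results, due to Höglund, Huang, and Erdős–Ko–Rado, are stated where they are used.

## AI USE STATEMENT

An AI system derived the results and wrote this paper. The proofs have not been machine-checked.

# APPENDIX: PROOFS

A *norming functional* for a vector $x$ is a linear functional $\phi$ with $\|\phi\|\le1$ and $\phi(x)=\|x\|$. One exists by the Hahn–Banach theorem.

## A PROOFS FOR SECTION 4

We prove two auxiliary lemmas and then derive Lemmas 2 and 3.

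### A.1 Auxiliary lemmas

Let $b_1,\dots,b_N$ be real numbers with mean $\bar b$, and let $X=b(W)$ for a uniform $s$-subset $W$. For $N\ge2$,

$$\operatorname{Var}X=\frac{s(N-s)}{N(N-1)}\sum_j(b_j-\bar b)^2\le\frac sN\sum_jb_j^2.\tag{1}$$

**Lemma 9.** *There is an absolute constant $c_0$ such that, if $|b_j-\bar b|\le D$ for all $j$ and $\Pr(|X-x|\le L)\ge1/10$, then*

$$\sqrt{\operatorname{Var}X}+|\mathbb EX-x|\le c_0(L+D).$$

*Proof.* Let $p=s/N$ and $\sigma^2=p(1-p)\sum_j(b_j-\bar b)^2$. If $\sigma=0$, then $X$ is constant and the claim is immediate. Otherwise, the theorem of Höglund (1978) states that

$$\sup_t\left|\Pr\left(\frac{X-\mathbb EX}{\sigma}\le t\right)-\Phi(t)\right|\le\frac{O(1)}{\sqrt{p(1-p)}}\cdot\frac{\sum_j|b_j-\bar b|^3}{\big(\sum_j(b_j-\bar b)^2\big)^{3/2}},$$

where $\Phi$ is the standard normal distribution function. The right side is $O(D/\sigma)$. Hence $1/10\le O((L+D)/\sigma)$, and so $\sigma=O(L+D)$. Equation 1 gives $\operatorname{Var}X\le2\sigma^2$. Chebyshev's inequality gives $|\mathbb EX-x|\le L+\sqrt{10\operatorname{Var}X}$. □

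The next bound is standard, and we include its proof.

**Lemma 10.** *Let $1\le i\le s\le N$. Let $W$ be a uniform $s$-subset of $[N]$, and let $J$ be a uniform $i$-subset of $W$. For all real functions $f$ and $g$,*

$$\operatorname{Var}\mathbb E[f(J)\mid W]\le\frac is\operatorname{Var}f(J)\quad\text{and}\quad\operatorname{Var}\mathbb E[g(W)\mid J]\le\frac is\operatorname{Var}g(W).$$

*Proof.* Let $U_a$ map functions on $a$-sets to functions on $(a+1)$-sets by $U_af(T)=\sum_{j\in T}f(T-j)$. With counting inner products, comparing matrix entries gives

$$U_a^*U_a=U_{a-1}U_{a-1}^*+(N-2a)I.$$

Both $U_a$ and $U_a^*$ preserve the property of having mean zero, and the mean-zero space on $0$-sets is trivial. By induction, the squared norm of $U_a$ on mean-zero functions is at most $\sum_{h=1}^a(N-2h)=a(N-a-1)$.

With uniform probability measures, the conditional expectation $U_a/(a+1)$ therefore has squared norm at most

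$$\frac{a(N-a-1)}{(a+1)(N-a)}\le\frac a{a+1}$$

on mean-zero functions. Multiplying over $a=i,\dots,s-1$ proves the first inequality. The second concerns the adjoint operator, which has the same norm. □

### A.2 Proof of Lemma 2

*Proof.* Rescale so that $D=1$. Since $u([N]\setminus W)=-u(W)$, we may assume $s\le N/2$. The case $s=0$ is immediate, so let $s\ge1$. Call $W$ *bad* if $\|u(W)-x\|>1$.

Apply Lemma 9 to the numbers $\phi(u_j)$, for each functional with $\|\phi\|\le1$. With $c_1=2c_0$, this gives

$$\|x\|\le c_1\quad\text{and}\quad\operatorname{Var}\phi(u(W))\le c_1^2.$$

By equation 1 and $s\le N/2$, we also have $\frac sN\sum_j\phi(u_j)^2\le2c_1^2$.

**Heavy subsamples.** Fix a set $J$ of size $i<s$, and let $\phi$ be a norming functional for $u(J)$. Conditional on $J\subseteq W$, the variable $\phi(u(W))$ has mean

$$\frac{N-s}{N-i}\,\|u(J)\|\ge\frac12\|u(J)\|.$$

Its conditional variance is at most $\frac{s-i}{N-i}\sum_j\phi(u_j)^2\le2c_1^2$. If $W$ is not bad, then $\phi(u(W))\le c_1+1$. Chebyshev's inequality thus gives an absolute constant $L$ such that

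$$\|u(J)\|>L\quad\Longrightarrow\quad\Pr(W\text{ is bad}\mid J\subseteq W)\ge19/20.\tag{2}$$

Call $J$ *heavy* if $\|u(J)\|>L$.

**The tail bound.** Let $L'=c_0(L+2)$ and $t\ge1000(L'+1)$. We may assume $t<s$, because $\|u(W)\|\le s$. Set $i=\lceil L's/t\rceil$ and $\gamma=i/s$. Then

$$L'/t\le\gamma\le(L'+1)/t\le1/1000.$$

Let $J$ be a uniform $i$-subset of $W$, and let $\beta=\Pr(J\text{ is heavy})$. The function $\Pr(W\text{ is bad}\mid J)$ has mean at most $9/10$. By Lemma 10, its variance is at most $\gamma\delta$. Equation 2 and Chebyshev's inequality give

$$\beta\le400\gamma\delta\le2/5.$$

Now fix $W$ with $\|u(W)\|>t$, and let $\phi$ be a norming functional for $u(W)$. The numbers $\phi(u_j)$, $j\in W$, lie within $2$ of their mean. The conditional mean of $\phi(u(J))$ exceeds $\gamma t\ge c_0(L+2)$. Lemma 9 forces $\Pr(|\phi(u(J))|\le L\mid W)<1/10$, and hence

$$\Pr(J\text{ is heavy}\mid W)>9/10\ge\beta+1/2.$$

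As a function of a uniform $W$, the left side has mean $\beta$. By Lemma 10, its variance is at most $\gamma\beta$. Therefore

$$\Pr(\|u(W)\|>t)\le4\gamma\beta\le1600\gamma^2\delta\le1600(L'+1)^2\,\delta/t^2.$$

Taking $c$ large enough proves the lemma. □

### A.3 Proof of Lemma 3

*Proof.* Let $W$ be a uniform $s$-set. Lemma 2 with $x=-y$ gives $\|y\|\le cD$. Integrating its tail bound gives $\mathbb E(\|u(W)\|-cD)_+\le D\delta$. Consequently,

$$\mathbb E\|u(W)\|=O(D)\quad\text{and}\quad\mathbb E\big[\|u(W)\|\,\mathbf 1_{W\notin\mathcal G}\big]=O(D\delta).\tag{3}$$

Let $g(T)=\|y+u(T)\|$ and

$$\Delta(W)=\frac1{N-s}\sum_{j\notin W}g(W+j)-g(W).$$

For an $(s+1)$-set $T$, the identity $\sum_{j\in T}u(T-j)=s\,u(T)$ gives

$$y+u(T)=\frac1{s+1}\sum_{j\in T}\left(y+u(T-j)+\frac{u(T-j)}s\right).$$

Taking norms and averaging over $T$ shows that $\mathbb E\Delta(W)\le\mathbb E\|u(W)\|/s$.

For each $W$, the assumption $\sum_ju_j=0$ gives

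$$\frac1{N-s}\sum_{j\notin W}\big(y+u(W+j)\big)=y+u(W)-\frac{u(W)}{N-s}.$$

Hence $\Delta(W)\ge-\|u(W)\|/(N-s)$. Combining the two bounds with equation 3,

$$\mathbb E[\Delta(W)\mathbf 1_{W\in\mathcal G}]=\mathbb E\Delta(W)-\mathbb E[\Delta(W)\mathbf 1_{W\notin\mathcal G}]\le O(D)\left(\frac1s+\frac\delta{N-s}\right).$$

Since $\mathcal G$ has density at least $1/10$, some $W\in\mathcal G$ has $\Delta(W)$ at most ten times the right side. For this $W$, some $j\notin W$ satisfies $g(W+j)\le g(W)+\Delta(W)\le1+\Delta(W)$. □

## B PROOFS FOR SECTION 5

We verify the constructions, prove Theorem 5, and deduce the exact values.

### B.1 Proof of Theorem 4

*Proof.* **Signatures.** For (i), let $v_j=1/q$. Every $q$-set has sum $1$, and every larger set has sum at least $1+1/q$.

For (ii), let $\mathcal F$ attain $\operatorname{ex}(n,q)$. Use the maximum norm, with one coordinate for each $q$-set $A\notin\mathcal F$, and let

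$$v_j=\big(\mathbf 1[j\in A]/(q-1)\big)_A.$$

A member of $\mathcal F$ meets each $A$ in at most $q-1$ elements, so its sum has norm at most $1$. Every other set of size at least $q$ contains some $A$, so its sum has norm $q/(q-1)>\lambda$.

For (iii), fix a set $S$ of size $\ell$ and let $v_j=1/q+(n+2)(1-q\mathbf 1[j\in S])$. Then

$$v(T)=|T|/q+(n+2)\big(|T|-q|T\cap S|\big).$$

If $|T|\ne q|T\cap S|$, then $|v(T)|\ge2$. Otherwise $v(T)=|T\cap S|$, which equals $1$ for $|T|=q$ and is at least $2$ for $|T|>q$. The counted sets are the $H(n,q)$ sets of size $q$ that meet $S$ once.

For (iv), let $v_j=2\lambda(1-q\mathbf 1[j=n])$. The $\binom{n-1}{q-1}=\binom{n-1}{k}$ sets of size $q$ containing $n$ have sum zero. Every other set $T$ of size at least $q$ has $|v(T)|\ge2\lambda$.

**Patched ReLU realization.** Take corrupted activations $0$ and clean activations $1$, so that site $i$ carries $z_i$. Represent a scalar signature by a constant function $\tilde v_j$. In (ii), let $\tilde v_j(z)=\sum_A(v_j)_A\psi_A(z_1)$, where the $\psi_A$ are tent functions of height $1$ with disjoint supports in $[0,1]$. Each tent uses three ReLU units. Since $r\ge1$ in (ii), the representation preserves the norm of every subset sum in all four cases.

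Let $B=1+\varepsilon+\varepsilon\sum_j\|v_j\|$ and

$$f_j(z)=\varepsilon\tilde v_j(z)+2^jB\operatorname{ReLU}(z_1+\dots+z_{r+1}-r).$$

The last unit vanishes on $\mathcal Z_r$, so the gap and the count are as computed. It equals $1$ at the indicator of $[r+1]$. Distinct circuits have distinct values of $\sum_{j\in C}2^j$. Their responses at this patch therefore differ by at least $2B-\varepsilon\sum_j\|v_j\|>1+\varepsilon$. □

### B.2 Proof of Theorem 5

The hypotheses imply $1<q<n$. In this range, Huang (2026, Lemma 2.3) proves

$$\binom st\binom{n-s}{q-t}\le H(n,q)\qquad(0\le s\le n,\ 1\le t\le q-1).\tag{4}$$

We also have $\binom{n-\ell}{q}\le H(n,q)$, because $n-\ell-q+1\le\ell q$. Let $\rho=H(n,q)/\binom nq$, so that $\mathcal F$ has density greater than $\rho$.

Call a partition $[n]=P_-\cup P_+$ *separated* if some functional with $\|\phi\|\le1$ satisfies $\phi(v_j)-\phi(v_i)>2$ for all $i\in P_-$ and $j\in P_+$. An empty part is allowed. For a uniform $q$-set $Z$, let

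$$w_t=\Pr(|Z\cap P_-|=t)\quad\text{and}\quad\alpha_t=\Pr\big(Z\in\mathcal F\bigm||Z\cap P_-|=t\big),$$

with $\alpha_t=0$ when $w_t=0$. Then $\sum_tw_t\alpha_t>\rho$.

**Lemma 11.** *For a separated partition with $|P_+|\ge\ell$, we have*

$$\sum_t\alpha_t\le1,\qquad w_t\le\rho<w_0\quad(t\ge1),\qquad|P_-|<\ell.$$

*Proof.* Order the two parts independently and uniformly. For each feasible $t$, let $Z_t$ consist of the first $t$ elements of $P_-$ and the first $q-t$ elements of $P_+$. Increasing $t$ by one decreases $\phi(v(Z_t))$ by more than $2$. Thus at most one $Z_t$ belongs to $\mathcal F$. Taking expectations gives $\sum_t\alpha_t\le1$.

Equation 4 gives $w_t\le\rho$ for $1\le t<q$, and $|P_-|\le n-\ell$ gives $w_q\le\rho$. Since $\sum_tw_t\alpha_t>\rho$, we must have $w_0>\rho$. Hence $\binom{|P_+|}{q}>\binom{n-\ell}{q}$, and so $|P_-|<\ell$. □

*Proof of Theorem 5.* Choose a maximal set of signatures at pairwise distances greater than $2$, and call them *centers*. Assign each index to a center within distance $2$ of its signature. This partitions $[n]$ into nonempty *clusters*.

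**The case $n<2q$.** Here $\ell=1$ and $H(n,q)=\binom{n-1}{q-1}$. Suppose there are three centers, and let $I$ be the set of their indices. Fix a subset of $[n]\setminus I$ of size $q-1$ or $q-2$. It has three completions to a $q$-set by elements of $I$, and their sums are at pairwise distances greater than $2$. At most one completion belongs to $\mathcal F$. Thus $\mathcal F$ misses at least

$$2\binom{n-3}{q-1}+2\binom{n-3}{q-2}=2\binom{n-2}{q-1}\ge\binom{n-1}{q}$$

sets, contradicting $|\mathcal F|>\binom{n-1}{q-1}$.

There are therefore at most two centers. Two centers at distance greater than $6$ would give a separated partition with both parts nonempty, contrary to Lemma 11. Hence the signatures have diameter at most $10$.

Let $\bar v$ be their mean. Apply Lemma 3 to $\mathcal F$ with $u_j=v_j-\bar v$, $D=10$, $s=q$, and $y=q\bar v$. Here $\delta<(n-q)/n<1/2$. We obtain $\|\bar v\|=O(1/q)$, together with $Z\in\mathcal F$ and $j\notin Z$ such that

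$$\|v(Z+j)\|\le\|y+u(Z+j)\|+\|\bar v\|\le1+O(1/q).$$

**The case $n\ge2q$ and $q\ge200$.** We use induction on $n$, with the preceding case as the base.

*Step 1: there are at most nine clusters.* Since $q/n\le1/2$, some integer $s$ satisfies $\mu:=sq/n\in[1/3,2/3]$. Let $X$ be the size of the intersection of a uniform $q$-set with a fixed $s$-set. Equation 4 gives

$$\rho\ge\Pr(X=1)\ge\mathbb EX-\mathbb E[X(X-1)]\ge\mu-\mu^2\ge2/9.\tag{5}$$

Next, equation 4 with $t=1$ and $s=\lfloor(n-1)/q\rfloor$ gives

$$H(n,q)\ge\frac{n-s}{n-s-q+1}H(n-1,q)\ge\frac n{n-q+1}H(n-1,q).$$

It follows that

$$H(n,q)-H(n-1,q)\ge\frac{q-1}nH(n,q)\ge\frac29\cdot\frac{q-1}q\cdot\frac{n-q+1}n\binom n{q-1}\ge\frac1{10}\binom n{q-1}.$$

Suppose some index lies in at most $\frac1{10}\binom n{q-1}$ members of $\mathcal F$. Then more than $H(n-1,q)$ members avoid it, and induction finishes the proof with the same $K$.

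We may therefore assume that each family $\mathcal L_i=\{Z-i:i\in Z\in\mathcal F\}$ has more than $\frac1{10}\binom n{q-1}$ members. If $\mathcal L_i$ and $\mathcal L_j$ share a member, then $\|v_i-v_j\|\le2$. The families of the centers are thus pairwise disjoint, so there are at most nine centers.

*Step 2: most signatures are close together.* A largest cluster has at least $n/9\ge\ell$ indices. Consider another cluster whose center is at distance greater than $48$ from the center of this one. Take a norming functional for the difference of the two centers, and sort all centers by its value. Between the two chosen centers, some consecutive values differ by more than $6$. Cutting there gives a separated partition with the two clusters on opposite sides. We orient it so that the largest cluster lies in $P_+$. By Lemma 11, the other cluster has fewer than $\ell$ indices.

Let $S$ be the union of these distant clusters, and let $Y=[n]\setminus S$. Then

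$$|S|\le8n/q\le n/25,$$

and the signatures indexed by $Y$ have diameter at most $100$. Let $\bar v$ be their mean, and put $u_j=v_j-\bar v$ for all $j\in[n]$.

*Step 3: extension inside $Y$.* A uniform $q$-set meets $S$ in at most $8$ elements on average. It meets $S$ in more than $80$ elements with probability at most $1/10$. By equation 5, there is a set $R\subseteq S$ with $|R|\le80$ for which

$$\mathcal G=\{W\subseteq Y:R\cup W\in\mathcal F\}$$

has density at least $1/10$ among the subsets of $Y$ of size $s=q-|R|$. We have $s\ge q/2$ and $|Y|-s\ge0.46n$.

Apply Lemma 3 on $Y$ with $D=100$ and $y=q\bar v+u(R)$. It gives $Z\in\mathcal F$ and $j\notin Z$ with

$$\|v(Z+j)\|\le1+O(1/q)+\|\bar v\|.\tag{6}$$

It remains to show that $a:=q\|\bar v\|$ is $O(1)$. Let $\phi$ be a norming functional for $\bar v$, and let $b_j=\phi(u_j)$. Then

$$|a+b(Z)|\le1\qquad(Z\in\mathcal F).\tag{7}$$

In particular, $b(W)$ lies in a fixed interval of length $2$ for all $W\in\mathcal G$. Lemma 9 and equation 1 give

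$$\sum_{j\in Y}b_j^2=O(n/q).\tag{8}$$

*Step 4: many members avoid the very negative values.* Nine intervals of length $4$ cover the numbers $b_j$. Hence there is $\theta\in[100,200]$ such that $[-\theta-2,-\theta]$ contains none of them. The partition

$$P_-=\{j:b_j<-\theta\},\qquad P_+=\{j:b_j>-\theta\}$$

is separated, and $Y\subseteq P_+$. Lemma 11 applies and gives $w_1\le\rho<w_0$. Whenever $w_t>0$ and $t<q$,

$$\frac{w_{t+1}}{w_t}=\frac{(|P_-|-t)(q-t)}{(t+1)(|P_+|-q+t+1)}\le\frac1{t+1}\cdot\frac{w_1}{w_0}.$$

Thus $w_t\le\rho/2$ for all $t\ge2$. Put $\delta=1-\alpha_1$. Since $\sum_{t\ge2}\alpha_t\le\delta$,

$$\rho<\sum_tw_t\alpha_t\le\alpha_0+\rho(1-\delta)+\rho\delta/2.$$

Together with equation 5, this yields

$$\alpha_0>\delta/9.\tag{9}$$

*Step 5: a large mean contradicts Step 4.* Let $Q=\{j\in P_+:b_j\le100\}$. Then $Y\subseteq Q$, $|Q\setminus Y|\le8n/q$, and $|b_j|\le200$ on $Q$. Since $b(Y)=0$, equation 8 shows that $|b(Q)|$ and $\sum_{j\in Q}b_j^2$ are both $O(n/q)$.

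Let $W'$ be a uniform subset of $Q$ of any fixed size at most $q$. By equation 1, $\mathbb E\,b(W')^2=O(1)$. We claim that an absolute constant $c_2$ satisfies

$$\Pr(b(W')\le-t)\le\frac{c_2}{t^2}\Pr(|b(W')-x|>1)\qquad(x\in\mathbb R,\ t\ge c_2).\tag{10}$$

If the probability on the right exceeds $9/10$, this follows from the second-moment bound. Otherwise, apply Lemma 2 to the centered values on $Q$ with $D=400$. Since $|\mathbb E\,b(W')|=O(1)$, the event $b(W')\le-t$ requires a deviation of more than $t/2$ from the mean once $t$ is large. This proves equation 10.

Now let $W$ be a uniform $(q-1)$-subset of $P_+$. Conditional on $W\setminus Q$, the set $W\cap Q$ is uniform of a fixed size, and $b(W)\ge b(W\cap Q)$. Apply equation 10 with $x-b(W\setminus Q)$ in place of $x$, and average. This shows that equation 10 also holds with $W$ in place of $W'$.

There is an $x$ with $\Pr(|b(W)-x|>1)\le\delta$. Indeed, if $P_-$ is empty, then $\delta=1$ and any $x$ works. Otherwise, some $i\in P_-$ satisfies $\Pr(W+i\in\mathcal F)\ge\alpha_1$, and equation 7 allows $x=-a-b_i$.

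Finally, if $Z\in\mathcal F$ is contained in $P_+$, then equation 7 gives $b(Z-j)\le201-a$ for every $j\in Z$. Deleting a uniform element from a uniform $q$-subset of $P_+$ produces the distribution of $W$. So, if $a-201\ge c_2$, then

$$\alpha_0\le\Pr(b(W)\le201-a)\le\frac{c_2\,\delta}{(a-201)^2}.$$

If also $(a-201)^2\ge9c_2$, this contradicts equation 9, including when $\delta=0$. Therefore $a=O(1)$.

Equation 6 now gives $\|v(Z+j)\|\le1+O(1/q)$. We take $K\ge200$ at least as large as the absolute constants obtained in the two cases. □

### B.3 Proof of Theorem 6

*Proof.* Theorem 4 gives every lower bound. For the upper bounds, consider a model with gap $\lambda$, and let $\mathcal F$ be the family of $q$-sets with $\|v(Z)\|\le1$. Part (i) is immediate.

For (ii), suppose that all $q$-subsets of a $(q+1)$-set $T$ belong to $\mathcal F$. Then $q\,v(T)=\sum_{j\in T}v(T-j)$ gives $\|v(T)\|\le1+1/q\le\lambda$, which violates the gap. Hence $|\mathcal F|\le\operatorname{ex}(n,q)$.

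In (iii), we have $n<2q$. In (iv), the inequality $1+K/q<2$ forces $q>200$. Theorem 5 applies in both cases, and its conclusion would violate the gap. Hence $|\mathcal F|\le H(n,q)$. In (iii), $\ell=1$, so $H(n,q)=\binom{n-1}{k}$.

For (v), two disjoint members of $\mathcal F$ would have a union $T$ with $|T|>q$ and $\|v(T)\|\le2\le\lambda$. Thus $\mathcal F$ is pairwise intersecting. The theorem of Erdős, Ko, and Rado (1961) states that a pairwise intersecting family of $q$-subsets of $[n]$, with $n\ge2q$, has at most $\binom{n-1}{q-1}=\binom{n-1}{k}$ members.

These upper bounds use only that the signatures lie in a real normed space. □

### B.4 Proof of Corollary 7

*Proof.* For $k<n/2$, apply parts (i) and (iii) of Theorem 6. For $k\ge n/2$, part (v) gives $\lambda^*\le2$, while Theorem 4(iii) gives $M(n,k,\lambda)\ge H(n,q)$ for every $\lambda<2$. If $q=1$, then $H(n,q)=n>1=\binom{n-1}{k}$. If $q\ge2$, equation 4 and $n\ge2q$ give

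$$H(n,q)\ge2\binom{n-2}{q-1}=\frac{2(n-q)}{n-1}\binom{n-1}{q-1}>\binom{n-1}{k}.$$

Hence $\lambda^*=2$. □
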